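# Gradient Descent on Logistic Regression with Unit-Norm Data: The Exact Onset of Cycles of Every Period

Claude

*Autonomous unpublished manuscript*

## Abstract

On non-separable logistic regression, the minimizer is locally stable for gradient descent (GD) with step size $\gamma/\lambda$ whenever $\gamma<2$, where $\lambda$ is the top Hessian eigenvalue at the minimizer. Stable cycles can nevertheless coexist with it. We determine how small $\gamma$ can be for a cycle of a given period to exist when all examples have unit norm. For each period $k\ge2$ and dimension $d\ge2$, the threshold as $\lambda\to0$ is
$$\gamma=(\theta_{k,d}+o(1))\,\frac{(\log\log(1/\lambda))^2}{\log(1/\lambda)}.$$
In the plane, $\theta_{k,2}$ is $1$ for even $k$ and $1+1/k$ for odd $k$. In higher dimensions, $\theta_{k,d}=4/(kd)$. Above the threshold we construct stable cycles, and below it no dataset has a cycle of that period. In the plane, any constant below $1$ guarantees convergence from every initialization. In particular, stable cycles of every period occur at every $\gamma\in(0,2]$, already for data on the unit circle.

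## 1 Introduction

Logistic regression fits a linear classifier to examples $x_i\in\mathbb R^d$ with labels $y_i=\pm1$ by minimizing
$$\mathcal L(w)=\frac1n\sum_{i=1}^n\log\big(1+\exp(-y_iw^\top x_i)\big).\tag{1}$$
We consider GD with a constant step size,
$$w_{t+1}=T(w_t),\qquad T(w)=w-\eta\nabla\mathcal L(w).\tag{2}$$
The classical condition for global convergence is $\eta<2/L$, where $L$ bounds the Hessian everywhere (Nesterov, 2018). Separable data allow any step size (Wu et al., 2023, 2024). When $\mathcal L$ has a unique finite minimizer $w^*$, local stability is governed by $\lambda=\lambda_{\max}(\nabla^2\mathcal L(w^*))$, which can be far smaller than $L$. We write $\eta=\gamma/\lambda$, so that $w^*$ is locally stable for $\gamma<2$.

Meng et al. (2024) showed that no fixed $\gamma>0$ guarantees global convergence when $d\ge2$, because GD may be attracted to a cycle. Their work raises two questions.

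- **Which periods occur?** For $\gamma\le1$ their construction yields some period of at least three. They leave open whether every period is possible.
- **How much does normalization help?** Their datasets contain very large outliers, so they ask what happens when $\|x_i\|=1$.

Meng et al. (2025) took up the second question. For unit-norm data they proved global convergence for all $\gamma<2$ when $d=1$. They also found cycles for every $\gamma$ in a sufficiently high dimension, and a planar $2$-cycle at $\gamma\approx1.88$.

We answer the first question for the logistic loss, and give a sharp answer to the second for each period and dimension. The relevant scale for $\gamma$ is
$$\Gamma(\lambda)=\frac{(\log\log(1/\lambda))^2}{\log(1/\lambda)}.\tag{3}$$
On unit-norm data, period $k$ first becomes possible at $\gamma=(\theta_{k,d}+o(1))\Gamma(\lambda)$.

**Table 1: The constants $\theta_{k,d}$.**

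| | $k$ even | $k$ odd |
|---|---|---|
| $d=2$ | $1$ | $1+1/k$ |
| $d\ge3$ | $4/(kd)$ | $4/(kd)$ |

In the plane we also exclude long cycles and chaos. The largest step size that is safe for every dataset on the circle is therefore $(1+o(1))\Gamma(\lambda)/\lambda$, whereas $2/L\le16$ for such data. Finally, we determine how many examples a cycle requires. As $\gamma\to0$, the answer is $\exp\big((\theta_{k,d}+o(1))\log^2(1/\gamma)/\gamma\big)$.

## 2 Background

Our construction builds on the two papers above. Meng et al. (2024) close a trajectory into a cycle using logistic terms that behave like ReLUs. We use this idea too, but obtain the ReLU behaviour by making the cycle large instead of the examples. The planar example of Meng et al. (2025) combines one frequent example, one opposing example and a slanted pair that drives the oscillation. Our datasets have a similar division of roles.

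Positive results for large steps with a finite minimizer have used additional structure. Meng et al. (2025) treat the population loss for uniformly distributed features on the sphere. Wu et al. (2025) treat separable data with $\ell_2$ regularization. Chen and Mazumdar (2026) prove local convergence for Gaussian designs. Our planar theorem is global and places no condition on how the examples are distributed on the circle. For separable data, the plane is known to differ from higher dimensions in the duration of the initial oscillation (Crawshaw and Liu, 2026; Wen et al., 2026).

We use three standard tools. Progress along a fixed classifier is tracked as in the perceptron analysis (Novikoff, 1962). Curvature is bounded by the sum of the sigmoid coefficients (Ji and Telgarsky, 2019; Wu et al., 2024). The Hessian changes by a bounded factor over bounded distances (Bach, 2010).

## 3 Technical setup

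We absorb the labels into the examples, so that all $y_i=1$.

**Assumption 1.** Every $x_i$ has unit norm, and $\mathcal L$ has a unique minimizer $w^*$.

All datasets below satisfy this assumption. Period always means least period. A cycle of period $k$ is *stable* if the Jacobian of $T^k$ on it has spectral radius less than one.

**Definition 1.** Period $k$ has *onset constant* $\theta_*$ in dimension $d$ if the following hold.

- **(i)** For every $\theta<\theta_*$ there is $\lambda_0>0$ such that no dataset in $\mathbb R^d$ with $\lambda\le\lambda_0$ has a cycle of period $k$ for any $\gamma\le\theta\Gamma(\lambda)$.
- **(ii)** For every $\theta>\theta_*$, every sufficiently small $\mu>0$ and every $\gamma\in[\theta\Gamma(\mu),2]$, some dataset in $\mathbb R^d$ with $\lambda\in(\mu/2,\mu)$ has a stable cycle of period $k$ at $\eta=\gamma/\lambda$.

The two parts match, since $\Gamma(\lambda)/\Gamma(\mu)\to1$ in (ii).

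Let $q(z)=1/(1+e^z)$ and $\omega(z)=-q'(z)=q(z)q(-z)$. We have
$$\omega\le q,\qquad q(z+y)\le e^{|y|}q(z),\qquad \omega(z+y)\le e^{|y|}\omega(z),\tag{4}$$
and $e^{-z}/2\le q(z)\le e^{-z}$ for $z\ge0$. We abbreviate
$$\Lambda=\log(1/\lambda),\qquad R=\log\Lambda,\qquad \Gamma=R^2/\Lambda,\qquad M=R-3\log R.$$
Note that $\Gamma e^M=1/R$.

For the results that exclude cycles, fix $\theta$ and assume $\gamma\le\theta\Gamma$. Asymptotic notation refers to $\lambda\to0$ with $d,k,\theta$ fixed. It is uniform in the dataset, the step size, the point $w$ and the time.

Since $\nabla\mathcal L(w^*)=0$, the GD step is
$$T(w)-w=\frac\eta n\sum_i\big(q(w^\top x_i)-q(m_i)\big)x_i,\qquad m_i=x_i^\top w^*.\tag{5}$$
Each summand is unchanged when $x_i$ is replaced by $-x_i$, and so is the Hessian. When working with (5), we therefore choose signs so that **all $m_i\ge0$**.

We call $\frac\eta nq(w^\top x_i)$ the *push* of example $i$, and define
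$$K(w)=\frac\eta n\sum_iq(w^\top x_i),\qquad D(w)=\frac\eta n\sum_iq(w^\top x_i)m_i,\qquad B=D(w^*).$$
Unit norms allow us to take the trace of the Hessian at $w^*$. Together with $q(m_i)\le2\omega(m_i)$, this gives
$$\frac\eta n\sum_i\omega(m_i)\le d\theta\Gamma,\qquad K(w^*)=O(\Gamma).\tag{6}$$
By (5),
$$(T(w)-w)^\top w^*=D(w)-B.\tag{7}$$
Thus $D$ averages to $B$ over any cycle, which limits the distance a cycle can travel.

**Lemma 1 (Length budget).**

- **(a)** $B\le(d\theta+o(1))R^2$. Examples with $m_i\notin[\sqrt\Lambda,2\Lambda]$ contribute $o(1)$ to $B$.
- **(b)** $K(w)\le D(w)/M+o(1)$ for every $w$.
- **(c)** Every cycle of period $k$ satisfies $\sum_{t=0}^{k-1}\|w_{t+1}-w_t\|\le(kd\theta+o(1))R$.
- **(d)** Every GD trajectory is bounded.

The proof is in Appendix C.1.

## 4 Two-dimensional case

We begin with the sufficient condition for global convergence.

**Theorem 1.** *For every $\theta\in(0,1)$ there is $\lambda_0>0$ with the following property. On any dataset in $\mathbb R^2$ satisfying Assumption 1 with $\lambda\le\lambda_0$, GD converges to $w^*$ from every initialization whenever*
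$$0<\eta\le\theta\,\frac{(\log\log(1/\lambda))^2}{\lambda\log(1/\lambda)}.$$

Draw $w^*$ on the vertical axis. By (7), examples with a large margin $m_i$ can exert only a small push on average. The remaining examples are nearly horizontal, and they are almost inactive in a window of width $2M$ around the axis. An oscillation can sustain itself only by jumping across this window.

When the trajectory is near its greatest height, its push is too small for that jump. The main work is to show that the examples with large margins cannot restart the oscillation later. Appendix A.1 gives the proof.

The next result shows that the constant $1$ is optimal and locates every period.

**Theorem 2.** *In dimension two, period $k\ge2$ has onset constant $1$ if $k$ is even, and $1+1/k$ if $k$ is odd.*

*Proof sketch.* Every point of a cycle lies outside the window. Consecutive steps on one side do not grow appreciably, and the last of them crosses the window. Hence every step has length at least about $2R$. For odd $k$ the sides cannot alternate, which forces one step of length about $4R$. The total length is thus at least about $2kR$ or $(2k+2)R$, and Lemma 1(c) gives part (i).

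For part (ii), we prescribe a closed path of this length and realize it with nearly horizontal examples. Their kinks lie slightly farther than $R$ from $w^*$, so they barely affect $\lambda$. They lift the iterate a little at each step. One opposing example cancels this lift on the cycle. At $w^*$, that example is instead balanced by a large group of examples with margin about $\Lambda$ and isotropic Hessian, which makes Lemma 1(a) tight. Appendices A.2 and B.2 contain the full proof. ∎

**Remark 1.** As $\gamma$ increases, the even periods become possible first. The odd periods follow in decreasing order, with period three last. This agrees with the ordering of Sharkovskii (1964) for interval maps, although we do not use that theorem.

## 5 Higher dimensions

A third dimension allows a cycle to spend most of its time taking short steps.

**Theorem 3.** *In dimension $d\ge3$, period $k\ge2$ has onset constant $4/(kd)$.*

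*Proof sketch.* In any dimension, a step that fails to decrease the distance to $w^*$ has length at least $(2-o(1))R$. Every cycle contains such a step and must return, so its length is at least $(4-o(1))R$.

To attain this length, we use two directions orthogonal to $w^*$. In the first, the iterate jumps across the window and back. Between the jumps it takes $k-2$ short steps in the second direction, until it activates the slightly tilted example responsible for the return jump. Appendix B gives the full proof. ∎

**Corollary 1.** *For every $d\ge2$, $k\ge2$ and $\gamma\in(0,2]$, there is a non-separable unit-norm dataset in $\mathbb R^d$ on which GD with $\eta=\gamma/\lambda$ has a stable cycle of period $k$.*

*Proof.* Apply part (ii) of Theorem 2 or 3, using $\Gamma(\mu)\to0$ as $\mu\to0$. ∎

For small $\gamma$, such datasets must be very large.

**Corollary 2.** *Fix $d,k\ge2$. Let $n_{k,d}(\gamma)$ be the smallest size of a dataset in $\mathbb R^d$ satisfying Assumption 1 on which GD has a cycle of period $k$ for some $\eta\le\gamma/\lambda$. Then*
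$$\log n_{k,d}(\gamma)=(\theta_{k,d}+o(1))\,\frac{\log^2(1/\gamma)}{\gamma}\qquad\text{as }\gamma\to0.$$

The proof is in Appendix C.2.

## 6 Discussion

In dimensions $d\ge2$, normalization does not remove any period at any fixed fraction of the critical step size. It does make short cycles costly: at small $\gamma$ they require exponentially small $\lambda$ and exponentially many examples. On the circle, every form of non-convergence is excluded until the first cycles appear.

The results have limitations. The error terms decay very slowly, so the constants are not numerical recommendations. We treat only the logistic loss, and our cycles attract a chosen region of initializations, which need not contain the origin. For $d\ge3$ the period is held fixed as $\lambda\to0$. Since $4/(kd)\to0$ as $k\to\infty$, Theorem 3 shows that Theorem 1 fails in those dimensions for every $\theta>0$. We do not determine the global convergence threshold there.

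## Appendix A: Proofs in two dimensions

Use the sign convention of Section 3, and rotate so that
$$w=(a,b),\qquad w^*=(0,W),\qquad x_i=(s_i,h_i),\qquad h_i=m_i/W\ge0.$$
Since $m_i\le W$, we have $e^{-W}/4\le\omega(W)\le\frac1n\sum_i\omega(m_i)\le2\lambda$. Hence $W\ge\Lambda/2$ for small $\lambda$.

Call an example *shallow* if $m_i\le R^5$, and *deep* otherwise. Shallow examples have $|s_i|=1-o(1)$. Decompose $K=P+N+H$, where

- $P$ is the push of the shallow examples with $s_i>0$,
- $N$ is the push of the shallow examples with $s_i<0$,
- $H$ is the push of the deep examples.

Then $H\le D/R^5$. By (5)–(7), a GD step $(\Delta a,\Delta b)$ satisfies
$$\Delta a=(1-o(1))P-(1-o(1))N+\xi H+o(1),\qquad \Delta b=\frac{D-B}{W}\ge-\frac BW,\tag{8}$$
for some $|\xi|\le1$. Note that $B/W=o(1)$.

Let $S=\{i:\sqrt\Lambda\le m_i\le2\Lambda\}$, and let $K_S\le H$ be its push. A time subscript denotes evaluation at that iterate. Lemmas 2 and 3, proved at the end of this appendix, hold for every fixed $\theta$.

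### A.1 Convergence below the threshold

*Proof of Theorem 1.* Suppose a trajectory does not converge to $w^*$. By Lemma 3, $K_t>1/8$ for all $t$.

**Choice of starting time.** The trajectory is bounded, so we may discard an initial segment and assume $w_0^\top w^*\ge\sup_tw_t^\top w^*-1$. Summing (7) gives, for every $t\ge1$,
$$\sum_{j<t}D_j\le t(B+1),\qquad\text{and hence}\qquad \frac1t\sum_{j<t}H_j=o(1).\tag{9}$$
In particular $D_0\le B+1$ and $H_0=o(1)$. We must have $B\ge1$, since otherwise Lemma 1(b) would give $K_0=o(1)$.

Because $\theta<1$, parts (a) and (b) of Lemma 1 imply
$$D(w)\le B+1\quad\Longrightarrow\quad K(w)\le(2\theta+o(1))R\le2M-1.\tag{10}$$
After a reflection, assume $a_0\ge0$.

Put $\zeta=R^3/W$. Let $V(w)$ be the push of the examples with $|s_i|\le\zeta$, all of which are deep, and let
$$F(w)=\frac\eta n\sum_{s_i>\zeta}q(w^\top x_i)s_i.$$
We will prove by induction that
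$$P_t\le\frac1{32},\qquad V_t\le2,\qquad F_t\le\Lambda^3\qquad\text{for all }t.\tag{11}$$
At $t=0$, Lemma 2 gives $P_0=o(1)$. Also $V_0\le H_0$ and $F_0\le K_0\le2M$.

**Consequences of the bounds.** Suppose $P_j\le1/32$ for all $j<t$. Then $N_j\ge3/32-H_j$, so (8) gives $\Delta a_j\le-1/16+2H_j+o(1)$. By (9),
$$a_t\le a_0-t/20.\tag{12}$$
Every example with $s_i<-\zeta$ therefore satisfies
$$(w_t-w_0)^\top x_i\ge\frac{\zeta t}{20}-\frac{Bt}W\ge0.$$
Thus $N_t\le N_0\le2M-1$, and the deep examples with $s_i<-\zeta$ have total push at most $H_0=o(1)$ at time $t$.

Suppose in addition that $V_t\le2$ and $F_t\le\Lambda^3$. Then (5) and (6) give
$$\Delta a_t\ge F_t-N_t-o(1)\ge F_t-2M.\tag{13}$$
Moreover, every $i\in S$ with $s_i>\zeta$ has $s_i\ge1/\Lambda$. Indeed, if $W\le4\Lambda$ then $\zeta\ge1/\Lambda$, and otherwise $h_i\le1/2$. It follows that
$$K_S(w_t)\le o(1)+2+\Lambda F_t\le\Lambda^5,$$
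so Lemma 2 applies at $w_t$.

Now assume (11) up to time $t$. We establish the three bounds at time $t+1$.

**The bound on $F$.** If $F_t\ge2M$, then $\Delta a_t\ge0$ by (13). Also $K_t\ge2M$, so $\Delta b_t\ge0$ by (10). No example with $s_i>0$ loses margin, and $F_{t+1}\le F_t$.

If $F_t<2M$, these examples lose at most $2M+o(1)\le2R$ in margin, by (8) and (13). Hence $F_{t+1}\le2Me^{2R}\le\Lambda^3$.

**The bound on $V$.** Examples with $|s_i|\le\zeta$ have $h_i\ge1/2$, so $D_t\ge V_tW/2$. By (8), $|\Delta a_t|\le2R+D_t/R^5$. The margin of each such example thus changes by at least
$$\frac{D_t}{2W}-\frac BW-\frac{R^3}W\Big(2R+\frac{D_t}{R^5}\Big)\ge\frac{D_t}{4W}-o(1)\ge\frac{V_t}8-o(1).$$
If $V_t\ge1$, this gives $V_{t+1}\le V_t$. Otherwise $V_{t+1}\le e^{o(1)}\le2$.

**The bound on $P$.** By the preceding steps, Lemma 2 applies at both $w_t$ and $w_{t+1}$. If $a_t>M$, then $a_{t+1}\ge-M$ by (13), so $P_{t+1}=o(1)$.

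If $a_t\le M$, then $N_t=o(1)$, and (13) gives $\Delta a_t\ge P_t/2-o(1)$. The margin of each shallow example with $s_i>0$ changes by at least $P_t/4-o(1)$. If $P_t\ge1/64$, this gives $P_{t+1}\le P_t$. Otherwise $P_{t+1}\le e^{o(1)}/64\le1/32$.

This proves (11). Hence (12) holds for every $t$, contradicting boundedness. ∎

### A.2 The lower bound for each period

*Proof of Theorem 2, part (i).* For even $k$ the claim follows from Theorem 1. Let $k$ be odd, and suppose a cycle of period $k$ exists with $\gamma\le\theta\Gamma$.

By Lemma 3, $K_t>1/8$ on the cycle. By (7), $\sum_{t<k}D_t=kB$. Lemma 1 then gives $B\ge1$ and $H_t\le kB/R^5=o(1)$. Lemma 2 applies at every point, so $|a_t|>M$ for all $t$.

If $a_t>M$, then $P_t=o(1)$ and $N_t\ge1/8-o(1)$. Hence
$$\Delta a_t=-(1+o(1))N_t.$$
This step increases the margin of every shallow example with $s_i<0$, so $N_{t+1}\le N_t$. The symmetric statements hold if $a_t<-M$.

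Every step therefore points toward the axis, and the cycle must visit both sides. Divide it into maximal runs of consecutive points on one side. The last step of a run has horizontal length greater than $2M$. By the monotonicity just proved, every step of the run has horizontal length at least $(2-o(1))R$.

Since $k$ is odd, some run contains at least two points. Its first point has $|a|\ge(3-o(1))R$. The step entering that point starts on the other side, and so has length at least $(4-o(1))R$.

The cycle thus has length at least $(2k+2-o(1))R$. For $\theta<1+1/k$ and small $\lambda$, this contradicts Lemma 1(c). ∎

**Lemma 2 (The window).** *Suppose $B\ge1$ and $K_S(w)\le\Lambda^5$. If $a\ge-M$ then $P(w)=o(1)$. If $a\le M$ then $N(w)=o(1)$.*

*Proof.* By Lemma 1(a), $S$ contributes at least $1/2$ to $B$. Thus $K_S(w^*)\ge1/(4\Lambda)$.

Put $\beta=1-b/W$, so that $w^\top x_i=m_i+s_ia-\beta m_i$. If $\beta\sqrt\Lambda>|a|+7R$, every $i\in S$ has $w^\top x_i\le m_i-7R$. Since $m_i\ge7R$, this would give
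$$K_S(w)\ge\tfrac12\Lambda^7K_S(w^*)>\Lambda^5.$$
Hence $\beta\sqrt\Lambda\le|a|+7R$. For shallow examples it follows that $\beta m_i\le|a|/R+1$.

If $a\ge-M$, each shallow example with $s_i>0$ therefore has $w^\top x_i\ge m_i-M-2$. By (4) and (6), $P(w)\le e^{M+2}K(w^*)=O(1/R)$. The other claim is symmetric. ∎

**Lemma 3 (A small push implies convergence).** *If $K(w_0)\le1/8$, then $w_t\to w^*$.*

*Proof.* Let $v_t=w_{t+1}-w_t$. Then $\|v_0\|\le1/8+o(1)$. We show by induction that $\|v_t\|\le\|v_0\|$ and $K_t\le1/2$.

Suppose both hold before time $t$. By (4), $0\preceq\eta\nabla^2\mathcal L\preceq I$ on the segment from $w_{t-1}$ to $w_t$. Writing $\bar J$ for the average of $I-\eta\nabla^2\mathcal L$ on this segment, we have $v_t=\bar Jv_{t-1}$. Hence $\|v_t\|\le\|v_{t-1}\|$.

Let $j$ be the last time in $\{1,\dots,t\}$ with $D_j\le B$, or let $j=0$ if there is none. We claim that
$$K_j\le1/8+o(1).$$
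This is given for $j=0$. For $j\ge1$ and $B<1$, it follows from Lemma 1(b). For $j\ge1$ and $B\ge1$, we have $H_j=o(1)$, and Lemma 2 gives $\min(P_j,N_j)=o(1)$. Equation (8) then bounds $\max(P_j,N_j)$ by $\|v_j\|+o(1)$, proving the claim.

By the choice of $j$, we have $b_t\ge b_j-B/W$. Examples with $s_i(a_t-a_j)\ge0$ have therefore lost at most $o(1)$ in margin since time $j$. Their total push at time $t$ is at most $1/8+o(1)$.

The other examples all lie in one quadrant. By (5) and (6), their vector sum $\frac\eta n\sum q(w_t^\top x_i)x_i$ has norm at most $\|v_t\|+1/8+o(1)\le1/4+o(1)$. For unit vectors in one quadrant, the total push is at most the $\ell_1$ norm of this sum. Consequently
$$K_t\le\frac18+\frac{\sqrt2}4+o(1)<\frac12.$$
This completes the induction.

The Hessian bound now gives $\mathcal L(w_{t+1})\le\mathcal L(w_t)-\|v_t\|^2/(2\eta)$ for all $t$, so $v_t\to0$. The trajectory is bounded and $w^*$ is the only stationary point. Hence $w_t\to w^*$. ∎

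## Appendix B: Proofs in general dimension

### B.1 Every cycle contains a long step

*Proof of Theorem 3, part (i).* Every cycle contains a point $w\ne w^*$ with $\|T(w)-w^*\|\ge\|w-w^*\|$. Put
$$v=T(w)-w,\qquad z_i=x_i^\top(w-w^*),\qquad r_i=\frac\eta n\,|q(m_i+z_i)-q(m_i)|.$$
Since $q$ is decreasing, (5) and the choice of $w$ give
$$\sum_ir_i|z_i|=-v^\top(w-w^*)\le\|v\|^2/2.$$
In particular, $\sum_{|z_i|>M}r_i\le\|v\|^2/(2M)$.

For the remaining examples, the mean value theorem, (4) and (6) give
$$\sum_{0<|z_i|\le M}\frac{r_i}{|z_i|}\le e^Md\theta\Gamma=o(1).$$
By Cauchy–Schwarz, $\sum_{|z_i|\le M}r_i\le o(1)\|v\|$. Therefore
$$\|v\|\le\sum_ir_i\le o(1)\|v\|+\frac{\|v\|^2}{2M}.$$
As $v\ne0$, we obtain $\|v\|\ge(2-o(1))R$. By the triangle inequality, the cycle has length at least $(4-o(1))R$. For $\theta<4/(kd)$ and small $\lambda$, this contradicts Lemma 1(c). ∎

### B.2 Cycle construction

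*Proof of Theorems 2 and 3, part (ii).* Fix $\theta_{k,d}<\theta'<\theta$. In this subsection $\Lambda,R,\Gamma$ are computed from $\mu$, and the sign convention of Section 3 is not used. Estimates hold as $\mu\to0$, uniformly in $\gamma\in[\theta\Gamma,2]$ and in a parameter $\tau\in[0,4]$.

We first allow real weights. Unit vectors $x_i$ with masses $c_i$ define the map
$$T(w)=w+\sum_ic_iq(w^\top x_i)x_i.$$
This is GD with step size $\eta=\sum_ic_i$ when $x_i$ has frequency $c_i/\eta$.

Let $r=1$ if $d=2$, and $r=2$ otherwise. Lemma 4 below supplies points $A_0,\dots,A_{k-1}\in\mathbb R^r$ and triples $(u_j,m_j,c_j)$ called walls.

**The dataset.** Define $W$ by $(\gamma/\mu)\,q(W/\sqrt d)=d\theta'\Gamma$. Then $W=\sqrt d\,(\Lambda+O(R))$. Set $w^*=We_d$, and use four groups of examples.

1. *Bulk.* The $2(d-1)$ vectors $\pm\sqrt{1-1/d}\,e_j+e_d/\sqrt d$, for $j<d$, share total mass $\gamma/\mu$ equally.
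2. *Walls.* Each wall gives the example $(\sqrt{1-h_j^2}\,u_j,0,h_j)\in\mathbb R^r\times\mathbb R^{d-r-1}\times\mathbb R$ with mass $c_j$, where $h_j=m_j/W$.
3. *Tuning pair.* The vectors $e_1$ and $-e_1$ each have mass $\tau$.
4. *Counterweight.* Let $f=\sum c_iq(x_i^\top w^*)x_i$ over the first three groups. Add $x_\circ=-f/\|f\|$ with mass $\|f\|/q(x_\circ^\top w^*)$.

The counterweight makes $w^*$ stationary. The bulk spans $\mathbb R^d$, so the Hessian is everywhere positive definite and Assumption 1 holds.

At $w^*$, wall $j$ has margin $m_j\ge R+R^{3/4}/2$. Thus $\sum_jc_jq(m_j)=o(1/\Lambda)$. The tuning pair cancels in $f$, so
$$f=\sqrt d\,\theta'\Gamma e_d+o(1/\Lambda),\qquad x_\circ=-e_d+o(1).$$
Within distance $O(R)$ of $w^*$, the counterweight has margin $-(1+o(1))W$ and contributes $-(1+o(1))f$ to each step.

**The value of $\lambda$.** The bulk vectors have second moment $I/d$. Hence
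$$\eta\nabla^2\mathcal L(w^*)=\theta'\Gamma I+\frac\tau2e_1e_1^\top+o(\Gamma).$$
The largest eigenvalue is below $\gamma$ at $\tau=0$ and above $2$ at $\tau=4$. By continuity we can choose $\tau$ so that $\eta\lambda=\gamma$ exactly. Since $0<\eta-\gamma/\mu=O(R)$, we have $\lambda\in(\mu/2,\mu)$.

**The height of the cycle.** By reflection symmetry, the subspace $\mathbb R^r\times\{0\}\times\mathbb R$ is invariant. Write its points as $(A,b)$, and let $Q(A,b)$ be the sum of $c_iq(w^\top x_i)$ over the bulk. For $|b-W|\le W/2$,
$$Q(A_t,b)=d\theta'\Gamma\exp\big((W-b)/\sqrt d+O(R)\big).$$
The intermediate value theorem therefore gives $b_0=W+O(R)$ with
$$\sum_{t<k}Q(A_t,b_0)=kd(\theta'-\theta_{k,d})\Gamma.\tag{14}$$

**One step.** Consider $(A_t+y,b_0+z)$ with $\|y\|_\infty\le1$ and $|z|\le2$. By (4) and (14), the bulk contributes $O(\Gamma)$ to the step, as does the counterweight. Wall $j$ has margin
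$$m_j+u_j^\top(A_t+y)+O(R^2/\Lambda).$$
Except for the anchors of Lemma 4 at $t=0$, the value of $q$ at this margin is within $O(e^{-\sqrt R/4})$ of the value of $\chi$ in (16). The tuning pair contributes $-\tau\operatorname{sign}(A_{t,1})e_1+o(1)$.

Using (16) and $4q(s)=2-2\tanh(s/2)$, the next point is $(A_{t+1}+y',\,b_0+z+O(\Gamma))$, where coordinatewise
$$y'=\begin{cases}y-2\tanh(y/2)+o(1),&t=0,\\ y+o(1),&t\ne0.\end{cases}$$

**One period.** Let $\epsilon=1/(8\sqrt d)$ and
$$U=\{(A_0+y,b_0+z):\|y\|_\infty\le\epsilon,\ |z|\le1\}.$$
Start in $U$. Since $|s-2\tanh(s/2)|\le|s|^3/12$, the horizontal deviation from $A_t$ is at most $\epsilon$ in each coordinate for all $t\le k$.

Over these $k$ steps, the vertical displacement has three parts:

- The walls contribute $(kd\theta_{k,d}+o(1))R\cdot R/W=(k\sqrt d\,\theta_{k,d}+o(1))\Gamma$, by Lemma 4(c).
- The counterweight contributes $-(k\sqrt d\,\theta'+o(1))\Gamma$.
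- The bulk contributes $1/\sqrt d$ times the sum of $Q$ along the trajectory.

The bulk margins tend to infinity, where $q(s)=(1+o(1))e^{-s}$. By (14), the total vertical displacement is therefore
$$k\sqrt d\,(\theta'-\theta_{k,d})\,\Gamma\,\big(e^{-z/\sqrt d+\xi}-1+o(1)\big),\qquad|\xi|\le\epsilon.\tag{15}$$
This is $O(\Gamma)$. It is negative for $z\ge1/2$ and positive for $z\le-1/2$. Hence $T^k(U)\subseteq U$, and Brouwer's theorem gives a fixed point of $T^k$ in $U$. Its period is exactly $k$, because the points $A_t$ are far apart.

**Stability.** At each point of the cycle, consider $\eta\nabla^2\mathcal L=\sum_ic_i\omega(w^\top x_i)x_ix_i^\top$. The anchors have mass $4$ and are orthonormal up to $o(1)$, so their contribution has norm at most $1+o(1)$. All other examples contribute $o(1)$.

The Hessian is positive definite, so $\|I-\eta\nabla^2\mathcal L\|<1$ at every point of the cycle. The cycle is therefore stable in all of $\mathbb R^d$.

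**Integer multiplicities.** By the implicit function theorem, a stable cycle persists under small changes of the frequencies and step size. Likewise, $w^*$ and $\lambda$ depend continuously on the frequencies. Choose nearby rational frequencies, reset $\eta=\gamma/\lambda$, and clear denominators. This gives a dataset of the form (1). ∎

**Lemma 4 (Short closed paths).** *Let $\sigma=R^{3/4}$. Let $\chi(s)$ be $1$, $1/2$ or $0$ according as $s$ is negative, zero or positive. For large $R$ and $\tau\in[0,4]$ there are*

- *points $A_0,\dots,A_{k-1}\in\mathbb R^r$ of norm $O(R)$, at least $\sigma$ apart, with $|A_{t,1}|\ge R$, and*
- *$O(1)$ walls $(u_j,m_j,c_j)$, depending continuously on $\tau$, with $\|u_j\|=1$, $R+\sigma/2\le m_j\le R+O(\sigma)$ and $0<c_j=O(R)$,*

*such that the following hold, with $A_k=A_0$.*

**(a)** *For each coordinate $i\le r$, one wall, called an anchor, is $(-\operatorname{sign}(A_{0,i})e_i,\ |A_{0,i}|,\ 4)$. Apart from the anchors at $A_0$, all margins satisfy $|m_j+u_j^\top A_t|\ge\sqrt R/4$.*

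**(b)** *For every $t<k$,*
$$A_{t+1}=A_t+\sum_jc_j\chi(m_j+u_j^\top A_t)u_j-\tau\operatorname{sign}(A_{t,1})e_1.\tag{16}$$

**(c)** $\sum_{t<k}\sum_jc_j\chi(m_j+u_j^\top A_t)=(kd\theta_{k,d}+o(1))R$.

*Proof.* Call a wall active where its margin is negative.

**Case $r=1$.** Set $A_t=(-1)^t(R+2^{t+1}\sigma)$ for $t<k$, except that for odd $k$ we set
$$A_{k-1}=A_0+2R+2^k\sigma.$$
The step from $A_t$ has direction $-(-1)^t$. Its length is $2R+6\cdot2^t\sigma$, with these exceptions:

- For even $k$, the last step has length $2R+(2^k+2)\sigma$.
- For odd $k$, the last two steps have lengths $4R+O(\sigma)$ and $2R+2^k\sigma$.

In all cases, step $t$ is longer than step $t-2$ by at least $\sigma$ for $2\le t<k$.

Let $\phi_t$ be the length of step $t$ minus the contributions in its direction from the anchor and the $\tau$ term. These contributions are $O(1)$. Put $\phi_{-2}=\phi_{-1}=0$, and add the walls
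$$u_t=-(-1)^t,\qquad m_t=R+2^t\sigma,\qquad c_t=\phi_t-\phi_{t-2}>0\qquad(0\le t<k).$$
Wall $t$ is active at $A_{t'}$ exactly when $t'\ge t$ and the indices have the same parity. Every margin, except that of the anchor at $A_0$, has absolute value at least $\sigma$.

The active masses telescope, which gives (16). The total length is $(2k+o(1))R$ for even $k$ and $(2k+2+o(1))R$ for odd $k$, which gives (c).

**Case $r=2$.** Let $\rho=R+k\sigma$, and set
$$A_0=(-\rho,\ \rho+k\sigma),\qquad A_t=(\rho,\ \rho+(k-t)\sigma)\quad(1\le t<k).$$
The anchors contribute $(2,-2)$ at $A_0$ and have margin at least $\sigma$ at the other points. Add three walls:

| $c_ju_j$ | $m_j$ | Active at |
|---|---|---|
| $(\tau,\ -\sigma)$ | $R+\sigma$ | every $A_t$ |
| $(2\rho-2\tau-2,\ 2)$ | $R+\sigma$ | $A_0$ only |
| $(-2\rho,\ k\sigma)$ | $-u_3^\top(\rho,\ \rho+3\sigma/2)$ | $A_{k-1}$ only |

The first wall has margin $R+\sigma-A_{t,2}+O(R^{1/4})\le-\sigma$. The second has margin $R+\sigma+A_{t,1}+O(1)$, which is at most $-\sigma/2$ at $A_0$ and at least $R$ elsewhere.

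The third has offset $m_3=R+k\sigma/2+O(\sqrt R)$. Its margin is at least $R$ at $A_0$, and for $t\ge1$ it equals
$$\frac{k\sigma^2(k-t-3/2)}{\sqrt{4\rho^2+k^2\sigma^2}}.$$
This has absolute value at least $\sqrt R/4$ and is negative only for $t=k-1$.

These estimates prove (a) and the last column of the table. Adding the active vectors gives (16). The sum in (c) is $4\rho+O(\sigma)=(4+o(1))R$. ∎

## Appendix C: Miscellaneous results

### C.1 The length budget

*Proof of Lemma 1.* **(a)** By (6), examples with $m_i<\sqrt\Lambda$ contribute $O(\Gamma\sqrt\Lambda)=o(1)$ to $B$. Since $\eta\le e^\Lambda$, those with $m_i>\Lambda+2R$ contribute at most $(\Lambda+2R)e^{-2R}=o(1)$.

For the others, $q(m_i)=(1+e^{-m_i})\omega(m_i)=(1+o(1))\omega(m_i)$. By (6), they contribute at most
$$(1+o(1))\,d\theta\Gamma(\Lambda+2R)=(d\theta+o(1))R^2.$$

**(b)** Examples with $m_i>M$ have total push at most $D(w)/M$. The others have total push at most
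$$\frac\eta n\,\#\{i:m_i\le M\}\le\frac{K(w^*)}{q(M)}=O(1/R).$$

**(c)** By (5), (6) and (b), each step has length at most $K(w_t)+K(w^*)\le D(w_t)/M+o(1)$. By (7), $\sum_{t<k}D(w_t)=kB$. Now apply (a).

**(d)** Convexity and $\|\nabla\mathcal L\|\le1$ give
$$\|T(w)-w^*\|^2\le\|w-w^*\|^2-2\eta\big(\mathcal L(w)-\mathcal L(w^*)\big)+\eta^2.$$
The distance to $w^*$ can therefore increase only from the set $\{\mathcal L\le\mathcal L(w^*)+\eta/2\}$. This set is bounded, because $\mathcal L$ is convex with a unique minimizer. Every step has length at most $\eta$, so the trajectory is bounded. ∎

### C.2 The number of examples

*Proof of Corollary 2.* **Lower bound.** Since $L\le1/4$, a cycle requires $\eta\ge8$. Thus $\lambda\le\gamma/8\to0$. Part (i) of Theorem 2 or 3 gives $\gamma\ge(\theta_{k,d}-o(1))R^2/\Lambda$. In particular $\Lambda\ge1/\gamma$ for small $\gamma$, and so
$$\Lambda\ge(\theta_{k,d}-o(1))\log^2(1/\gamma)/\gamma.$$

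It remains to show that $\log n\ge(1-o(1))\Lambda$. With the original signs, stationarity gives $\sum_iq(m_i)m_i=0$, so some $m_i\le0$.

If this margin lies in $[-1,0]$, the trace bound gives $\omega(1)/n\le d\lambda$. Otherwise $\sum_{m_j>0}q(m_j)m_j\ge1/2$. Applying Lemma 1(a) with the auxiliary step size $\Gamma/\lambda$ then gives $\Gamma/(2n\lambda)=O(R^2)$. In both cases $1/n=O(\lambda\Lambda)$, as required.

**Upper bound.** Fix $\theta_{k,d}<\theta_1<\theta_2$, and choose $\mu$ so that
$$\Lambda=\log(1/\mu)=\theta_2\log^2(1/\gamma)/\gamma.$$
Then $\Gamma(\mu)=(1+o(1))\gamma/\theta_2$. Take the weighted dataset of Appendix B.2 with $\eta\lambda=\theta_1\Gamma(\mu)$. Round every mass up to a multiple of $\Lambda^{-2}$, and let $\eta$ be the new total mass. This gives a dataset with $n=\Lambda^2\eta\le\Lambda^2e^\Lambda$ examples.

Rounding preserves the reflection symmetry. It changes $T$ and its Jacobian by $O(\Lambda^{-2})=o(\Gamma)$ everywhere. The estimates leading to (15) are unaffected, so a cycle of period $k$ remains.

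On the unit ball around the old minimizer, the bulk makes the smallest eigenvalue of $\eta\nabla^2\mathcal L$ at least a constant multiple of $\Gamma$. The minimizer therefore moves by $O(\Lambda^{-2}/\Gamma)=o(1)$. By (4), the new dataset has $\eta\lambda=(\theta_1+o(1))\Gamma(\mu)\le\gamma$.

Hence $\log n_{k,d}(\gamma)\le(\theta_2+o(1))\log^2(1/\gamma)/\gamma$. Letting $\theta_2$ decrease to $\theta_{k,d}$ completes the proof. ∎
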